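# Beating the best kernel bandwidth in leave-one-out likelihood on every large multivariate data set

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $d\ge2$, and fix a bounded, radially nonincreasing kernel on $\mathbb R^d$ whose tails decay at least exponentially. We construct a density estimator, based on multiplicative corrections, whose leave-one-out log-likelihood exceeds that of the kernel estimator on every set of $n+1$ distinct points, once $n$ is large. The kernel estimator may choose in hindsight any bandwidth matrix with condition number at most $n$. The margin is at least $cn^{(d-1)/(d+3)}/(\log n)^d$. Hence, at every density, the Kullback–Leibler risk is at most that of the best such kernel estimator minus $cn^{-4/(d+3)}/(\log n)^d$. For the Gaussian kernel these margins are optimal up to logarithmic factors, and no polynomially growing likelihood margin is possible in dimension one.

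**Mathematics Subject Classification.** 62G07, 62C15, 62G20.

**Keywords and phrases.** Kernel density estimation, multiplicative correction, likelihood cross-validation, oracle inequality, Kullback–Leibler risk.

## Introduction

Given a set $T$ of $n$ points in $\mathbb R^d$, the kernel density estimator with bandwidth matrix $H$ is

$$\hat f_H(T;y)=\frac1{n|\det H|}\sum_{x\in T}K\big(H^{-1}(y-x)\big).$$

The predictive performance of an estimator $g$ on a set $S$ of $n+1$ points is commonly measured by its leave-one-out log-likelihood

$$\mathrm{CV}(g;S)=\sum_{z\in S}\log g(S_z;z),\qquad S_z=S\setminus\{z\}.\tag{1}$$

Maximizing (1) over $H$ is likelihood cross-validation; see Duin [4] and Hall [8]. For an i.i.d. sample from a density $f$, the corresponding risk is

$$R_n(g,f)=\mathbb E\int f(y)\log\frac{f(y)}{g(X_1,\dots,X_n;y)}\,dy .$$

Multiplicative corrections were introduced to improve on $\hat f_H$ while keeping it nonnegative. Hjort and Glad [10] correct a parametric pilot, and Jones, Linton and Nielsen [11] correct a kernel pilot. Hengartner and Matzner-Løber [9] showed that with an oversmoothed pilot the improvement is asymptotically free. At each fixed twice continuously differentiable density, the asymptotic bias disappears and the asymptotic variance is unchanged. In their simulations, where bandwidths are tuned using the true density, the correction helps for three densities and often hurts for a fourth. This raises the question of whether some correction improves on the best-tuned kernel estimator whatever the density.

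Work on bandwidth selection aims to approach the best kernel estimator. Under squared error, Stone [20] proved that cross-validation is asymptotically optimal. Rigollet and Tsybakov [18] obtained, for bounded densities, the oracle risk times $1+O(1/\log n)$ plus $O((\log n)^3/n)$; see also [7,14]. Under Kullback–Leibler loss, Hall [8] showed that cross-validation depends delicately on the tails, and [21,23] give oracle inequalities for selection and mixing. All these bounds leave a positive excess over the oracle. Cline [3] characterized the kernels that no other kernel improves in mean integrated squared error. Exact domination in Kullback–Leibler risk is known in Gaussian location models [2,13].

This paper shows that, for $d\ge2$ and logarithmic loss, the excess over the oracle can be made negative. The inequality holds for every large set of distinct points, so it needs no assumption on the density. For the Gaussian kernel we also determine the best margin up to logarithmic factors. The correction factor of [9,11] enters twice. Its antisymmetric structure produces the gain, and it measures how (1) responds to the removal of an observation.

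## 1. Estimators that beat every bandwidth

An *estimator* measurably assigns a probability density $g(T;\cdot)$ to each set $T$ of $n$ points. Sets always consist of distinct points. We assume the following.

**K1.** $K$ is a bounded probability density, and $K(z)$ is a nonincreasing function of $|z|$.

**K2.** $K(z)\le Ce^{-c|z|}$ for some $C,c>0$.

The Gaussian kernel and the spherical Epanechnikov and uniform kernels qualify. After rescaling $K$ and, if necessary, changing its value at the origin, we may assume that $K(0)=\lim_{z\to0}K(z)=1$.

Positive constants $c,C$ depend only on $d$ and $K$ and may change from line to line. We write

$$K_{xy}=K(x-y),\quad \ell=\log n,\quad \beta=\ell^{-d},\quad \gamma=n^{(d-1)/(d+3)},\quad t=\lceil n^{2/(d+3)}\rceil .$$

### 1.1. Multiplicative adjustment for a given bandwidth

We first take $H=I$. For a finite set $T$, let

$$\lambda_T(y)=\sum_{x\in T}K_{xy},\qquad p_T=\frac1{1+\lambda_T},\qquad \alpha_T(y)=\sum_{x\in T}\frac{K_{xy}}{\lambda_T(x)} .$$

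The function $\alpha_T$ is the correction factor of [9,11] with equal bandwidths. Where $\lambda_T(y)>0$,

$$\alpha_T(y)-1=\sum_{x\in T}K_{xy}\Big(\frac1{\lambda_T(x)}-\frac1{\lambda_T(y)}\Big),$$

and the summand is antisymmetric in $(x,y)$. Our first adjustment uses a damped version of this summand,

$$\omega(T;x,y)=K_{xy}^2\,p_T(x)\,p_T(y)\,\{p_T(x)-p_T(y)\}.$$

Define

$$\begin{aligned}
v_1(T;y)&=\sum_{x\in T}\omega(T_x;x,y),\\
v_2(T;x)&=\int\omega(T;x,y)\{\lambda_T(y)+K_{xy}\}\,dy,\\
v_3(T;x)&=p_T(x)\int K_{xy}^3\{p_T(x)-p_T(y)\}^2\,dy,
\end{aligned}$$

and put $u_1=\varepsilon(v_1+v_2)+9\varepsilon^2v_3$, with $\varepsilon=1/100$.

The second adjustment uses an oversmoothed pilot. Partition $\mathbb R^d$ into a grid of cubes, called *cells*, small enough that $K_{xy}\ge1/2$ whenever $x,y$ lie in the same cell or in cells sharing a face. Let $N(T)$ be the number of cells that meet $T$, and let $\chi_T$ be the indicator of their union. With $K^{*s}$ the $s$-fold convolution of $K$, put

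$$u_2(T;\cdot)=\frac{\beta}{t^2}\sum_{s=0}^{t-1}K^{*s}*\chi_T .$$

The third adjustment is a local average of $\alpha_T-1$. For $\theta\ge0$, with the convention $0/0=0$, put

$$u_3=\theta w,\qquad w(T;y)=\frac1{\lambda_T(y)}\sum_{x\in T}K_{xy}\{\alpha_T(x)-1\}.$$

Let $u=u_1+u_2+u_3$. The corrected estimator is

$$\frac{\hat f_I(T;y)\,e^{u(T;y)}}{Z(T)},\qquad Z(T)=\frac1n\int\lambda_T\,e^{u(T;\cdot)} .\tag{2}$$

The correction adds $U_z=u(S_z;z)-\log Z(S_z)$ to the term of (1) indexed by $z$.

**Theorem 1.1.** *Let $d\ge2$ and assume (K1)–(K2). There are $c_0>0$, $C$ and $n_0$ such that the following holds for $n\ge n_0$, $0\le\theta\le\ell^{-2}$ and every set $S$ of $n+1$ points. With $N=N(S)$ and $A=\sum_{x\in S}\{\alpha_S(x)-1\}^2$,*

$$\sum_{z\in S}U_z\ \ge\ 2c_0\beta\big(\gamma+N^{1-1/d}\big)+\frac\theta2A-C\theta\ell N,\tag{3}$$

$$\sum_{z\in S}U_z^2\ \le\ \ell^C\big(N+\gamma+n\theta^2\big).\tag{4}$$

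**Remark 1.** For a general $H$, we apply the same construction to $H^{-1}T$ and $H^{-1}y$. For a single bandwidth, $\theta=0$ suffices. The term $\theta A/2$ will pay for choosing the bandwidth from the data.

### 1.2. Two-step estimator

The second step mixes the corrected estimators. The weights come from perturbed maximization, as in Kalai and Vempala [12], with a separate noise level for each candidate.

Let $g_1,\dots,g_M$ be estimators and $\sigma_1,\dots,\sigma_M\ge10$ numbers. Let $\Psi_1,\dots,\Psi_M$ be real scores, defined on sets of $n$ or $n+1$ points. With $\xi_j$ independent standard Gumbel variables, set

$$\pi_k(T)=\mathbb P\Big(k=\arg\max_j\{\Psi_j(T)+\sigma_j\xi_j\}\Big),\qquad \bar g(T;\cdot)=\sum_k\pi_k(T)g_k(T;\cdot).$$

**Lemma 1.2.** *Suppose that for all $k$ and all $z\in S$,*

$$g_k(S_z;z)\ge e^{Y_{kz}},\qquad \Psi_k(S)-\Psi_k(S_z)=Y_{kz}+1+\delta_{kz},$$

*where $|Y_{kz}|,|\delta_{kz}|\le\min_j\sigma_j/10$. Put $\Lambda=\log\sum_j\sigma_j$. Then*

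$$\mathrm{CV}(\bar g;S)\ge\max_k\Psi_k(S)-1+\min_k\Big\{\sum_zY_{kz}-\Psi_k(S)-\frac4{\sigma_k^2}\sum_z\delta_{kz}^2-\sigma_k\Lambda\Big\}.\tag{5}$$

**Remark 2.** The proof, given in the Appendix, bounds the leave-one-out Kullback–Leibler stability of the weights, a notion studied by Feldman and Steinke [5]. As in Leung and Barron [15], the benefit of mixing offsets the reuse of the data.

Theorem 1.1 and Lemma 1.2 lead to the main result. Let $\mathcal H_n$ be the set of invertible matrices with $\|H\|\,\|H^{-1}\|\le n$. It contains $hI$ for every $h>0$.

**Theorem 1.3.** *Let $d\ge2$ and assume (K1)–(K2). There are $c>0$ and $n_0$, depending only on $d$ and $K$, with the following property. For each $n\ge n_0$ there is an estimator $\tilde f$ such that, for every set $S$ of $n+1$ distinct points of $\mathbb R^d$,*

$$\mathrm{CV}(\tilde f;S)\ \ge\ \sup_{H\in\mathcal H_n}\mathrm{CV}(\hat f_H;S)+c\,\frac{n^{(d-1)/(d+3)}}{(\log n)^d}.\tag{6}$$

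Section 4 contains the proofs of both theorems. Leave-one-out inequalities yield risk bounds by symmetry, as in Forster and Warmuth [6].

**Corollary 1.4.** *Under the assumptions of Theorem 1.3, for $n\ge n_0$ and every probability density $f$ on $\mathbb R^d$,*

$$R_n(\tilde f,f)\ \le\ \inf_{H\in\mathcal H_n}R_n(\hat f_H,f)-c\,\frac{n^{-4/(d+3)}}{(\log n)^d}.$$

*Proof.* Let $S$ be an i.i.d. sample of size $n+1$ from $f$. Its points are almost surely distinct. For any estimator $g$, each term of $\sum_z\log\{f(z)/g(S_z;z)\}$ has integrable negative part and expectation $R_n(g,f)\in[0,\infty]$. Fix $H$, subtract both sides of (6) from $\sum_z\log f(z)$, and take expectations. ∎

## 2. Extensions

### 2.1. Exchangeable observations

Corollary 1.4 does not need independence. Suppose that $(X_1,\dots,X_{n+1})$ has a symmetric joint density. The statement and its proof remain valid when $f$ is replaced, in the definition of the risk, by the conditional density of $X_{n+1}$ given the other observations.

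### 2.2. The largest possible margin

The next result includes dimension one.

**Theorem 2.1.** *Let $d\ge1$ and let $K$ be the standard Gaussian density. There is $C$ such that, for all large $n$ and every estimator $g$, some bounded, compactly supported density $f$ satisfies $R_n(\hat f_I,f)<\infty$ and*

$$R_n(g,f)\ge R_n(\hat f_I,f)-n^{-4/(d+3)}(\log n)^C .$$

*Consequently, some set $S$ of $n+1$ points satisfies*

$$\mathrm{CV}(g;S)\le\mathrm{CV}(\hat f_I;S)+2n^{(d-1)/(d+3)}(\log n)^C .$$

**Remark 3.** For the Gaussian kernel and $d\ge2$, the largest risk improvement that can be guaranteed over the best bandwidth is therefore $n^{-4/(d+3)}$, up to logarithmic factors. Competing with a single known bandwidth gives the same exponent.

## 3. Discussion

No probability density exceeds another everywhere, so (6) would be impossible for ordinary likelihoods. It would also be impossible against an estimator formed from the full conditionals of a symmetric joint density, as one sees by taking expectations under that density. Compatibility of conditionals is a classical subject (Besag [1]), and West [22] observed that kernel estimators generally violate the conditions for a coherent joint distribution. Theorem 1.3 shows that this incompatibility is large enough to pay for bandwidth selection on every large data set.

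The exponent has a simple interpretation. Suppose that the data fill a region whose diameter is $L$ bandwidths, and ignore logarithms.

- The kernel spreads mass outwards, and $u_2$ recovers a gain of order $n/L^4$ when $t\approx L^2$.
- The region has about $L^{d-1}$ boundary cells, and $u_1$ gains a constant at each.
- Choosing the bandwidth costs at most about $L^{d/3}+n^{1/6}$ in our construction.

The two gains balance at $L=n^{1/(d+3)}$. For $d\ge2$ the larger one exceeds the cost.

The value of $n_0$ given by our proof is very large, and we do not propose $\tilde f$ as a practical algorithm. We make no claim about its pointwise bias. In dimension one, Theorem 2.1 excludes a polynomially growing margin for the Gaussian kernel. Whether a small positive margin is possible there remains open.

## 4. Proofs

Throughout, $n$ is large. We use the geometric bounds of Lemmas 5.1 and 5.2 in the Appendix.

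### 4.1. Proof of Theorem 1.1

The symbols $\lambda,p,\alpha,\chi$ without subscripts refer to $S$. For a function $v(T;y)$, put

$$\mathcal G(v)=\sum_zv(S_z;z)-\int\lambda\,\{v(S;\cdot)+3v(S;\cdot)^2\},$$

$$\mathcal D(v)=\frac1n\sum_z\int\lambda_{S_z}\,|v(S;\cdot)-v(S_z;\cdot)| .$$

We shall see that $|u_j|\le1/3$. Since $e^a\le1+a+a^2$ for $|a|\le1$,

$$\log Z(T)\le Z(T)-1\le\frac1n\sum_{j=1}^3\int\lambda_T\,(u_j+3u_j^2)(T;\cdot).$$

The map $a\mapsto a+3a^2$ is 3-Lipschitz on $[-1/3,1/3]$, and $n^{-1}\sum_z\lambda_{S_z}=\lambda$. Therefore

$$\sum_zU_z\ge\sum_{j=1}^3\{\mathcal G(u_j)-3\mathcal D(u_j)\}.\tag{7}$$

**The first adjustment.** For $x\in T$ we have $p_{T_x}(x)=1/\lambda_T(x)$, $\lambda_Tp_{T_x}\le1$ and $p_{T_x}\le2p_T$. Hence

$$|v_1|\le\min(1,2\alpha_Tp_T),\qquad |v_2|\le p_T,\qquad 0\le v_3\le p_T.\tag{8}$$

In particular $|u_1|\le1/3$. Let

$$\mathcal E=\iint K_{xy}^3\{p(x)-p(y)\}^2\,dx\,dy .$$

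The gain comes from three exact identities. Antisymmetry of $\omega$ gives

$$\sum_zv_1(S_z;z)=\sum_{x\ne z}\omega(S\setminus\{x,z\};x,z)=0.$$

Since $\lambda(y)=\lambda_{S_x}(y)+K_{xy}$ for $x\in S$,

$$\int\lambda\,v_1(S;\cdot)=\sum_xv_2(S_x;x).$$

Finally, antisymmetry and the relation $p(x)p(y)\{\lambda(x)-\lambda(y)\}=p(y)-p(x)$ give

$$\int\lambda\,v_2(S;\cdot)=\frac12\iint\omega(S;x,y)K_{xy}\{\lambda(x)-\lambda(y)\}\,dx\,dy=-\frac{\mathcal E}2 .$$

Together these yield

$$\sum_z(v_1+v_2)(S_z;z)-\int\lambda\,(v_1+v_2)(S;\cdot)=\frac{\mathcal E}2 .\tag{9}$$

We next bound the quadratic terms. By Cauchy–Schwarz and $\sum_xK_{xy}p_{S_x}(y)\le1$,

$$v_1(S;y)^2\le\sum_xK_{xy}^3\,p_{S_x}(y)\,p_{S_x}(x)^2\{p_{S_x}(x)-p_{S_x}(y)\}^2 .$$

Thus $\int\lambda v_1(S;\cdot)^2\le\sum_xv_3(S_x;x)$. Cauchy–Schwarz and $\int K=1$ also give $v_2^2\le v_3$. Moreover $v_3^2\le v_3$ and $\int\lambda v_3(S;\cdot)\le\mathcal E$. Now use

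$$3u_1^2\le9\varepsilon^2v_1^2+9\varepsilon^2v_2^2+729\varepsilon^4v_3^2 .$$

The two occurrences of $9\varepsilon^2\sum_xv_3(S_x;x)$ cancel, and (9) gives

$$\mathcal G(u_1)\ge\big(\varepsilon/2-18\varepsilon^2-729\varepsilon^4\big)\mathcal E\ge\mathcal E/400 .$$

It remains to bound $\mathcal D(u_1)$. If $T$ omits at most two points of $S$, then $p\le p_T\le3p$. Also $p_{T_z}(y)-p_T(y)=K_{yz}p_T(y)p_{T_z}(y)$ for $z\in T$. So, for $T=S$ or $T=S_x$, and $z\in T$,

$$|\omega(T;x,y)-\omega(T_z;x,y)|\le CK_{xy}\,p(x)p(y)\,(K_{xz}+K_{yz}).$$

Separating the term $x=z$ in $v_1$ and using Lemma 5.1, we obtain

$$\int\lambda_{S_z}|v_1(S;\cdot)-v_1(S_z;\cdot)|\le1+C\alpha(z)+C\int\alpha(y)K_{yz}\,dy\le C\ell .$$

For $j=2,3$, the same estimates give

$$|v_j(S;x)-v_j(S_z;x)|\le Cp(x)\int K_{xy}(K_{xz}+K_{yz})\,dy .$$

The integral of the right side against $\lambda_{S_z}$ is at most $C$. Hence $\mathcal D(u_1)\le C\ell$. By Lemma 5.2,

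$$\mathcal G(u_1)-3\mathcal D(u_1)\ge c\beta N^{1-1/d}-C\ell .\tag{10}$$

**The second adjustment.** We have $0\le u_2\le\beta/t$. We use the standard bound $\|K^{*s}\|_\infty\le Cs^{-d/2}$ for $s\ge1$. For $s\ge2$ it follows by Fourier inversion, because $\widehat K\in L^2$ and $|\widehat K(\nu)|\le e^{-c\min(|\nu|^2,1)}$.

Since $\chi=1$ on $S$, telescoping gives

$$\sum_zu_2(S;z)-\int\lambda u_2(S;\cdot)=\frac\beta{t^2}\sum_z\{1-K^{*t}*\chi(z)\}\ge\frac{\beta(n+1)}{t^2}\big(1-C_1Nt^{-d/2}\big)_+ .$$

Removing $z$ changes $u_2$ only if $z$ is alone in its cell, which holds for at most $N$ points. As $d\ge2$, the change is then uniformly at most

$$C\beta t^{-2}\sum_{s<t}(1+s)^{-d/2}\le C\beta\ell t^{-2}.$$

Therefore

$$\mathcal G(u_2)-3\mathcal D(u_2)\ge\frac{n+1}{t^2}\Big\{\beta\big(1-C_1Nt^{-d/2}\big)_+-3\beta^2\Big\}-\frac{C\beta\ell N}{t^2}.\tag{11}$$

The last term is $o(\beta N^{1-1/d})$, because $N\le n+1$ and $1/d<4/(d+3)$.

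Note that $n/t^2\asymp t^{(d-1)/2}\asymp\gamma$. If $C_1N\le t^{d/2}/2$, the first term on the right of (11) is at least $c\beta\gamma$. Otherwise it is at least $-C\beta^2\gamma$, while $N^{1-1/d}\ge c\gamma$. In both cases, the right sides of (10) and (11) add up to at least $2c_0\beta(\gamma+N^{1-1/d})$, for some $c_0>0$.

**The third adjustment.** Lemma 5.1 gives $|w|\le C\ell$, so $|u_3|\le1/3$. Exchanging sums and integrals,

$$\sum_zw(S;z)-\int\lambda w(S;\cdot)=\sum_x\alpha(x)\{\alpha(x)-1\}-\sum_x\{\alpha(x)-1\}=A .$$

By Jensen's inequality, $\int\lambda w(S;\cdot)^2\le A$.

Since $\lambda_{S_z}\ge\lambda/2$ on $S_z$,

$$|\alpha(y)-\alpha_{S_z}(y)|\le\frac{K_{yz}}{\lambda(z)}+2\sum_{x\in S}\frac{K_{xy}K_{xz}}{\lambda(x)^2}.$$

Using Lemmas 5.1 and 5.2, we deduce

$$\sum_z\|\alpha-\alpha_{S_z}\|_\infty\le6N,\qquad \sum_{y\in S}|\alpha(y)-\alpha_{S_z}(y)|\le1+2\alpha(z)\le C\ell .\tag{12}$$

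The average $w(S;z)$ gives weight $1/\lambda(z)$ to the point $z$. Its other weights are proportional to those of $w(S_z;z)$. Thus

$$\sum_z|w(S;z)-w(S_z;z)|\le\sum_z\Big\{\frac{C\ell}{\lambda(z)}+\|\alpha-\alpha_{S_z}\|_\infty\Big\}\le C\ell N .$$

The second bound in (12) shows that $\|\lambda w(S;\cdot)-\lambda_{S_z}w(S_z;\cdot)\|_1\le C\ell$. As $\|\lambda-\lambda_{S_z}\|_1=1$, it follows that $\mathcal D(w)\le C\ell$. Hence

$$\mathcal G(u_3)-3\mathcal D(u_3)\ge(\theta-3\theta^2)A-C\theta\ell N .$$

With (7), this proves (3).

**The sum of squares.** By (8), $|u(T;y)|\le C\ell p_T(y)+t^{-1}+C\theta\ell$. Since $|u|\le1$,

$$\{\log Z(T)\}^2\le\frac Cn\int\lambda_T\,u(T;\cdot)^2 .$$

Lemma 5.2 gives $\sum_zp_{S_z}(z)^2\le2N$ and $\int\lambda_{S_z}p_{S_z}^2\le C\ell^dN$. These bounds imply (4). ∎

### 4.2. Proof of Theorem 1.3

We first treat data whose scale is known within a power of $n$. Let $q_r$ denote the kernel estimator whose kernel is uniform on the closed ball of radius $r$.

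**Proposition 4.1.** *Assume the hypotheses of Theorem 1.3 and fix $B\ge1$. For large $n$ there is an estimator $\bar g$ such that*

$$\mathrm{CV}(\bar g;S)\ge\mathrm{CV}(\hat f_H;S)+c_0\beta\gamma/3$$

*whenever $\|H\|,\|H^{-1}\|\le n^B$ and every point of $S$ has another point of $S$ within distance $n^B$.*

*Proof.* Constants in this proof may depend on $B$.

*The candidates.* Given $H$, round the entries of $(1+n^{-2})H$ to multiples of $n^{-B-3}$, and call the result $H'$. The singular values of $H^{-1}H'$ lie in $[1,1+2n^{-2}]$. By (K1), $\hat f_H\le(1+1/n)\hat f_{H'}$. At a cost of 2 in the criterion, we may therefore restrict attention to these rounded matrices, of which there are at most $n^C$.

The candidates are indexed by $k=(H,\sigma)$, where $H$ is a rounded matrix and $\sigma$ is a power of two in $[n^{1/6},n]$. Let $g_k$ be $1-1/n$ times the estimator (2), with bandwidth $H$ and $\theta=16/\sigma^2$, plus $q_{n^B}/n$. For each candidate, the quantities $\lambda,\alpha,K_{xy},N,A,U_z$ are computed in the coordinates $H^{-1}x$.

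Put $\tau=n^{-2dB-2}$. Since $q_{n^B}(S_z;z)\ge cn^{-1-dB}$ and $|U_z|\le2$, we have $g_k(S_z;z)\ge e^{Y_{kz}}$, where

$$Y_{kz}=\log\frac{\lambda_{S_z}(z)+\tau}{n|\det H|}+U_z+\log(1-1/n).$$

Clearly $|Y_{kz}|\le C\ell$.

*The scores.* For a constant $Q$ to be chosen, define $\Psi_k(T)=F_H(T)+\Gamma_\sigma(N(T))$, where

$$F_H(T)=\sum_{x\in T}\log\frac{\lambda_{T_x}(x)+\tau}{n|\det H|},\qquad \Gamma_\sigma(N)=c_0\beta(\gamma+N^{1-1/d})-\ell^Q\Big(\frac N{\sigma^2}+\sigma\Big).$$

Then $F_H(S)\ge\mathrm{CV}(\hat f_H;S)$, and

$$F_H(S)-F_H(S_z)=\log\frac{\lambda_{S_z}(z)+\tau}{n|\det H|}+\sum_{x\ne z}b_{xz},$$

with

$$b_{xz}=-\log(1-a_{xz}),\qquad a_{xz}=\frac{K_{xz}}{\lambda_{S_x}(x)+\tau}.$$

We show that $\sum_{x\ne z}b_{xz}$ is close to the correction factor $\alpha(z)$. We have $b_{xz}\le2a_{xz}$ when $a_{xz}\le1/2$, and always $b_{xz}\le\log(1+1/\tau)$. Hence $0\le b_{xz}\le C\ell a_{xz}$. By Lemma 5.1, the difference

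$$e_z=\sum_{x\ne z}b_{xz}-\alpha(z)$$

satisfies $|e_z|\le C\ell^2$.

If $\lambda(x)\ge4$, then $|b_{xz}-K_{xz}/\lambda(x)|\le CK_{xz}/\lambda(x)^2$. If $\lambda(x)<4$, we use $\sum_{z\ne x}a_{xz}\le1$. In both cases,

$$\sum_{z\ne x}\Big|b_{xz}-\frac{K_{xz}}{\lambda(x)}\Big|\le\frac{C\ell}{\lambda(x)} .$$

Lemma 5.2 now gives $\sum_z|e_z|\le C\ell N$, and so $\sum_ze_z^2\le C\ell^3N$.

*Application of Lemma 1.2.* In the notation of that lemma,

$$\delta_{kz}=\alpha(z)-1+e_z-U_z-\log(1-1/n)+\Gamma_\sigma(N(S))-\Gamma_\sigma(N(S_z)).$$

For any fixed $Q$ and large $n$, the last difference has absolute value at most 1. It vanishes for all but at most $N$ points. Thus $|\delta_{kz}|\le C\ell^2$, and the lemma applies with $\Lambda\le C\ell$. By (4),

$$\sum_z\delta_{kz}^2\le2A+\ell^C(N+\gamma+n\theta^2),$$

with $C$ independent of $Q$.

The term $\theta A/2=8A/\sigma^2$ in (3) cancels the contribution of $A$ to (5). The expression in braces in (5) is therefore at least

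$$2c_0\beta(\gamma+N^{1-1/d})-\Gamma_\sigma(N)-\ell^C\Big(\frac{N+\gamma}{\sigma^2}+\frac n{\sigma^6}+\sigma\Big).$$

Since $\sigma\ge n^{1/6}$, this is nonnegative for every $k$ if $Q$ is large enough. Hence $\mathrm{CV}(\bar g;S)\ge\max_k\Psi_k(S)-1$.

For a given $H$, choose $\sigma\asymp\max(n^{1/6},N^{1/3})$. Then

$$\Gamma_\sigma(N)\ge c_0\beta(\gamma+N^{1-1/d})-C\ell^Q(n^{1/6}+N^{1/3})\ge c_0\beta\gamma/2 .$$

The last inequality uses $\gamma\ge n^{1/5}$ when $N\le n^{1/2}$, and $N^{1/3}\le n^{-1/12}N^{1-1/d}$ otherwise. The proposition follows. ∎

We now remove the restriction on the scale. List the nearest-neighbor distances of the points of $T$ as $r_1(T)\ge r_2(T)\ge\cdots$. Let $s(T)$ be the average of $\log r_k(T)$ over $n/4\le k\le n/2$. Define

$$\bar g^{(s)}(T;y)=e^{-ds}\,\bar g(e^{-s}T;e^{-s}y),\qquad q^*(T;\cdot)=\sum_{j\in\mathbb Z}\frac{c_*}{1+j^2}\,q_{\exp(s(T)+j)}(T;\cdot),$$

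where $c_*$ normalizes the weights. The constant $B$ is chosen below. The final estimator is

$$\tilde f(T;\cdot)=\frac{1-1/n}2\int_{s(T)-1}^{s(T)+1}\bar g^{(s)}(T;\cdot)\,ds+\frac1n\,q^*(T;\cdot).$$

Fix $S$, and put $r=r_1(S)$, $\underline r=r_{\lceil3n/4\rceil}(S)$ and $\Xi=\log(r/\underline r)$. By Lemma 5.1, deleting a point changes at most $C$ nearest-neighbor distances. Hence $r_{k+C}(S)\le r_k(S_z)\le r_{k-C}(S)$ for $n/4\le k\le n/2$. It follows, using a telescoping sum for the second bound, that

$$s(S),\,s(S_z)\in[\log\underline r,\log r],\qquad |s(S_z)-s(S)|\le C\Xi/n .\tag{13}$$

Let $r(z)$ be the distance from $z$ to $S_z$. In $q^*(S_z;z)$, keep only the smallest radius that is at least $\max\{r(z),\underline r\}$. Its index satisfies $|j|\le\Xi+1$, so

$$\log\tilde f(S_z;z)\ge-d\log\max\{r(z),\underline r\}-2\log(2+\Xi)-C\ell .$$

At least $n/4$ points have $r(z)\le\underline r$. Summing over $z$,

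$$\mathrm{CV}(\tilde f;S)\ge-(n+1)d\log r+n\Xi/4-Cn\ell .\tag{14}$$

Now let $H\in\mathcal H_n$ and $h=\|H\|$, so that $|\det H|\ge(h/n)^d$. Apply (K2) at a point with $r(z)=r$, and $K\le1$ at the others. This gives

$$\begin{aligned}\mathrm{CV}(\hat f_H;S)&\le-(n+1)d\log h-cr/h+Cn\ell\\&\le-(n+1)d\log r-n|\log(r/h)|+Cn\ell .\end{aligned}\tag{15}$$

The constants in (14) and (15) do not depend on $B$. These two bounds show that $\tilde f$ beats $\hat f_H$ by at least $n$, unless

$$\Xi+|\log(r/h)|\le C_2\ell .$$

Suppose that this last inequality holds, and fix $B$ large in terms of $C_2$. For every $s$ with $|s-s(S)|\le1$, Proposition 4.1 applies to $e^{-s}S$ and $e^{-s}H$. Hence

$$\mathrm{CV}(\bar g^{(s)};S)\ge\mathrm{CV}(\hat f_H;S)+c_0\beta\gamma/3 .$$

By (13), every interval $[s(S_z)-1,s(S_z)+1]$ contains the interval $|s-s(S)|\le1-C\ell/n$. Restrict the integral defining $\tilde f$ to this common interval and apply Jensen's inequality. We obtain

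$$\mathrm{CV}(\tilde f;S)\ge\mathrm{CV}(\hat f_H;S)+c_0\beta\gamma/3-C\ell,$$

which proves (6). ∎

### 4.3. Proof of Theorem 2.1

Here $K$ is the standard Gaussian density, without rescaling. We construct a prior whose posterior mean is close to $\hat f_I$. It uses a squared Gaussian field, as do the permanental processes of [17].

Call a quantity *negligible* if it is $O(n^{-a})$ for every $a$, in $L^2$ when it is random. The random variables below have moments bounded by powers of $n$, so events of negligible probability may be discarded.

**The prior.** Let

$$\Omega=\{|x|\le L\},\qquad \rho(x)=(L^2-|x|^2)_+/L,\qquad m=\rho^{3/2},$$

where $L\asymp n^{1/(d+3)}$ is chosen so that $\int m^2=n$. Inside $\Omega$, $\rho$ is comparable to the distance to the boundary, $|\nabla m|\le C\rho^{1/2}$ and $|\nabla^2m|\le C\rho^{-1/2}$.

For $j\in\{1,2,\dots\}^d$, put

$$\nu_j=\frac{\pi j}{2L},\qquad \kappa_j=e^{-|\nu_j|^2/2},\qquad \phi_j(x)=L^{-d/2}\prod_{i=1}^d\sin\{\nu_{j,i}(x_i+L)\}.$$

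These functions are orthonormal on $[-L,L]^d$ and satisfy $K*\phi_j=\kappa_j\phi_j$ on $\mathbb R^d$. With $W_j$ independent standard normal variables, define

$$G=\frac12\sum_j\sqrt{\frac{\kappa_j}{1-\kappa_j}}\,W_j\phi_j,\qquad \zeta=m+G,\qquad \mu=(1+\zeta^2)1_\Omega .$$

Let $f=\mu/\int\mu$ and $\vartheta=n/\int\mu$, so that $nf=\vartheta\mu$.

Each derivative of $G$ of fixed positive order has bounded variance, uniformly in $x$ and $L$. For $d\ge2$, $\operatorname{Var}G(x)\le C\ell$. For $d=1$, $G(\pm L)=0$. Apply Sobolev's inequality and Gaussian concentration on the unit cubes covering one period of $G$. Except with negligible probability,

$$\|\nabla G\|_\infty\le\ell,\qquad |G|\le\ell^2(1+\rho)\ \text{ on }\Omega .\tag{16}$$

On this event $|\vartheta-1|\le C\ell^4L^{-1/2}$, and $\zeta\asymp\rho^{3/2}$ wherever $\rho\ge\ell^6/2$.

Let $X=(X_1,\dots,X_n)$ be a sample from $f$. Write $\lambda=n\hat f_I(X;\cdot)$, $\bar f=\mathbb E[f\mid X]$ and $\Phi(a,b)=a\log(a/b)-a+b$. On $\Omega$ we have $\log(1/\lambda)\le CL^2$, so $\hat f_I$ has finite average risk. For every estimator $g$,

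$$\mathbb E\{R_n(\hat f_I,f)-R_n(g,f)\}\le\mathbb E\int\bar f\log\frac{\bar f}{\hat f_I}=\frac1n\int\mathbb E\,\Phi(n\bar f,\lambda).\tag{17}$$

It suffices to bound the last integral by $\ell^CL^{d-1}$.

**The interior.** Fix $y\in\Omega'=\{\rho\ge\ell^6\}$, and let $k_y=\sum_j\kappa_j\phi_j(y)\phi_j$. This is the Dirichlet heat kernel of the cube. By the method of images, $k_y(x)-K_{xy}$ is negligible, uniformly for $x\in\Omega$.

Let $\eta=\sum_i\delta_{X_i}-nf(x)\,dx$. The derivative of the log-likelihood with respect to $G$ in the direction $k_y$ is $2\int\zeta k_y(1+\zeta^2)^{-1}d\eta$. This direction shifts $W_j$ by $2\sqrt{\kappa_j(1-\kappa_j)}\,\phi_j(y)$, and

$$\sum_j2\sqrt{\kappa_j(1-\kappa_j)}\,\phi_j(y)W_j=4(G-K*G)(y).$$

Gaussian integration by parts, applied to $\zeta(y)$ times the likelihood, therefore gives

$$\mathbb E\Big[2\zeta(y)(G-K*G)(y)-\tfrac12k_y(y)-\zeta(y)\int\frac{\zeta k_y}{1+\zeta^2}\,d\eta\ \Big|\ X\Big]=0 .\tag{18}$$

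Put

$$V=\int K_{xy}\{\zeta(x)-\zeta(y)\}^2dx,\qquad J=\int\Big\{\frac{\zeta(y)\zeta(x)k_y(x)}{1+\zeta(x)^2}-K_{xy}\Big\}\,\eta(dx).$$

At the point $y$,

$$2\zeta(\zeta-K*\zeta)=\zeta^2-K*\zeta^2+V,$$

and $\zeta^2-K*\zeta^2$ differs negligibly from $\mu-K*\mu$. Also $\int K_{xy}\,\eta(dx)=(\lambda-\vartheta K*\mu)(y)$. Up to a negligible term, (18) becomes

$$\lambda-n\bar f=\mathbb E\big[(1-\vartheta)(\mu-K*\mu)+V-2\zeta(m-K*m)-\tfrac12k_y(y)-J\ \big|\ X\big],$$

with all functions evaluated at $y$.

On the event (16), writing $\rho=\rho(y)$, we have

$$V\le C\rho,\qquad |\zeta(m-K*m)|\le C\rho,\qquad |\mu-K*\mu|\le C\ell\rho^{3/2}.$$

Up to a negligible term, the integrand of $J$ is

$$K_{xy}\,\frac{\zeta(x)\{\zeta(y)-\zeta(x)\}-1}{1+\zeta(x)^2},$$

so $\mathbb E[J^2\mid G]\le C(V+1)$ on the same event. Since $\rho\le L$, we conclude that

$$\mathbb E\{\lambda(y)-n\bar f(y)\}^2\le\ell^C\rho(y)^2 .$$

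A binomial tail bound for the number of observations within distance 1 of $y$ gives $\lambda(y)\ge c\rho(y)^3$, except with negligible probability. Using $\Phi(a,b)\le(a-b)^2/b$, we obtain

$$\int_{\Omega'}\mathbb E\,\Phi(n\bar f,\lambda)\le\ell^C\int_{\Omega'}\rho^{-1}\le\ell^CL^{d-1}.$$

**The boundary layer and the exterior.** The set $\Omega\setminus\Omega'$ has volume at most $C\ell^6L^{d-1}$. On the event (16), $nf\ge1/2$ throughout $\Omega$, and $nf\le\ell^C$ where $\rho\le2\ell^6$. A given $y\in\Omega\setminus\Omega'$ therefore has an observation within distance $\ell^2$, except with negligible probability. In that case $\log(1/\lambda(y))\le C\ell^4$. By convexity of $\Phi$ in its first argument,

$$\mathbb E\,\Phi(n\bar f(y),\lambda(y))\le\mathbb E\,\Phi(nf(y),\lambda(y))\le\ell^C+\mathbb E\lambda(y).$$

Outside $\Omega$, $\Phi(n\bar f,\lambda)=\lambda$. Observations with $\rho>2\ell^6$ put negligible kernel mass outside $\Omega'$. The expected number of other observations is at most $\ell^CL^{d-1}$. Thus the integral over the complement of $\Omega'$ is also at most $\ell^CL^{d-1}$.

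By (17), some $f$ drawn from the prior satisfies the first assertion. The second follows by taking expectations of (1) under this $f$, as in Corollary 1.4. ∎

## 5. Appendix

The first lemma uses the cone argument of Stone [19].

**Lemma 5.1.** *Assume (K1) and let $|T|\le n+1$. Then $\alpha_T\le C\ell$ everywhere. For $z\in T$,*

$$\sum_{x\in T_z}\frac{K_{xz}}{\lambda_{T_x}(x)}\le C\ell,$$

*and $z$ is a nearest neighbor of at most $C$ points of $T$.*

*Proof.* Partition $\mathbb R^d\setminus\{y\}$ into $C$ cones with apex $y$ and angular diameter less than $\pi/3$. Within each cone, order the points of $T$ by distance from $y$. If $x'$ precedes $x$, then $|x-x'|<|x-y|$.

The $k$-th point $x$ thus satisfies $\lambda_T(x)\ge kK_{xy}$, counting its predecessors and itself. If $y\in T$, it also satisfies $\lambda_{T_x}(x)\ge kK_{xy}$, counting its predecessors and $y$. Summing the harmonic series proves both bounds; a term with $x=y$ contributes at most 1. Only the first point of a cone can have $y$ as a nearest neighbor. ∎

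**Lemma 5.2.** *Let $d\ge2$, assume (K1)–(K2), and let $1\le|T|\le n+1$ and $N=N(T)$. Then*

$$\sum_{x\in T}\frac1{\lambda_T(x)}\le2N,\qquad \int\min(\lambda_T,1)\le C\ell^dN,$$

$$\iint K_{xy}^3\{p_T(x)-p_T(y)\}^2\,dx\,dy\ge c\,\ell^{-d}N^{1-1/d}.$$

*Proof.* On a cell containing $k$ points, $\lambda_T\ge k/2$. This gives the first bound.

By (K2), we can choose a multiple $R\asymp\ell$ of the cell side such that, outside the $R$-neighborhood of $T$, the function $\lambda_T$ is at most $1/4$ and has integral at most 1. This neighborhood has volume at most $C\ell^dN$, which gives the second bound.

For the third, let $\bar p(D)$ be the average of $p_T$ over a cell $D$. By Jensen's inequality, the double integral is at least

$$c\sum\{\bar p(D)-\bar p(D')\}^2,\tag{19}$$

where the sum runs over pairs of cells sharing a face.

Group the cells into cubic blocks of side $R$. Let $\mathcal U$ consist of the blocks that meet $T$ and all blocks touching them, so that $|\mathcal U|\ge cN/\ell^d$. The Loomis–Whitney inequality [16] states that $|\mathcal U|^{d-1}$ is at most the product of the sizes of the $d$ projections of $\mathcal U$ onto coordinate hyperplanes. Hence $\mathcal U$ meets at least $|\mathcal U|^{1-1/d}$ rows of blocks in some coordinate direction.

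In each such row, take the block just after the last block of $\mathcal U$. On this block $p_T\ge4/5$. It is joined by a path of at most $C\ell$ adjacent cells to an occupied cell, where $p_T\le2/3$. By Cauchy–Schwarz, the terms of (19) along this path sum to at least $c/\ell$. Each pair of cells belongs to at most $C$ of these paths, because a path stays within distance $CR$ of its block. Thus (19) is at least

$$c\,\ell^{-1}(N/\ell^d)^{1-1/d}=c\,\ell^{-d}N^{1-1/d}.\qquad∎$$

*Proof of Lemma 1.2.* Write $\Psi_k=\Psi_k(S)$ and $\pi=\pi(S)$. Let $\hat k$ and $W$ be the maximizer and the maximum of $\Psi_k+\sigma_k\xi_k$. Since $\mathbb E\xi_k>0$, we have $\mathbb EW\ge\max_k\Psi_k$. Since $\mathbb E(\xi_k-\Lambda)_+\le e^{-\Lambda}$,

$$\mathbb E\{\Psi_{\hat k}+\sigma_{\hat k}\Lambda\}\ge\mathbb EW-\sum_k\sigma_ke^{-\Lambda}\ge\max_k\Psi_k-1 .\tag{20}$$

Put $V_k(a)=e^{(\Psi_k-a)/\sigma_k}$ and $V=\sum_kV_k$. Then $\mathbb P(W\le a)=e^{-V(a)}$, and $(\hat k,W)$ has density $\sigma_k^{-1}V_k(a)e^{-V(a)}$. By Fubini's theorem,

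$$\mathbb EV_k(W)=\int\sigma_k^{-1}V_k(a)\,\mathbb P(W\le a)\,da=\pi_k .$$

Replace the scores by $\Psi_k-\Delta_k$, and call the new weights $\pi'$. Each $V_k$ is multiplied by $e^{-\Delta_k/\sigma_k}$. The divergence between the weights is at most that between the joint laws of $(\hat k,W)$, which the last display lets us compute:

$$\mathrm{KL}(\pi\|\pi')\le\sum_k\pi_k\Big\{\frac{\Delta_k}{\sigma_k}-1+e^{-\Delta_k/\sigma_k}\Big\}.\tag{21}$$

Fix $z$ and take $\pi'=\pi(S_z)$. Put $b=\log\sum_k\pi'_ke^{Y_{kz}}$ and $y_k=Y_{kz}-b$, so that $|y_k|\le\sigma_k/5$. Adding a common constant to all scores leaves the weights unchanged. We may therefore use $\Delta_k=y_k+\delta_{kz}$ in (21), which gives

$$\mathrm{KL}(\pi\|\pi')\le2\sum_k\pi_k\,\frac{y_k^2+\delta_{kz}^2}{\sigma_k^2}.$$

On the other hand, the numbers $\pi'_k(1+e^{y_k})/2$ form a probability vector. The divergence of $\pi$ from this vector is nonnegative, so

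$$\mathrm{KL}(\pi\|\pi')\ge\sum_k\pi_k\Big\{\frac{y_k}2+\log\cosh\frac{y_k}2\Big\}.$$

The inequality $\log\cosh a\ge\min(a^2,|a|)/3$, together with $\sigma_k\ge10$ and $|y_k|\le\sigma_k/5$, gives $\log\cosh(y_k/2)\ge2y_k^2/\sigma_k^2$. Comparing the two bounds,

$$\log\bar g(S_z;z)\ge b\ge\sum_k\pi_k\Big\{Y_{kz}-\frac{4\delta_{kz}^2}{\sigma_k^2}\Big\}.$$

Sum over $z$ and use (20) to obtain (5). ∎
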